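# Variance Reduction and Its Limits in Nonparametric Estimation of Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how much the sample expected shortfall can be improved in mean square error. A kernel correction at the sample value at risk (VaR) lowers both the variance and the mean square error by an amount of order $n^{-8/5}$. This holds for geometrically $\alpha$-mixing losses whose density is positive and twice continuously differentiable near the VaR, under standard moment and joint density bounds and a condition on serial covariances that is automatic under independence. For independent losses, no estimator gains a larger order at all such densities. For independent losses we also find the order of the best uniform gain over small Hölder neighborhoods of a smooth density. It is $n^{-(2s+4)/(2s+1)}$ for smoothness $s>2$ and $n^{-2}$ for $s<2$. At $s=2$ it drops from $n^{-8/5}$ to $n^{-2}$ when the Hölder constant reaches an explicit threshold.

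**Key Words:** Expected shortfall; Kernel estimator; Second-order minimax risk; Van Trees inequality; Weak dependence.

## 1. INTRODUCTION

The value at risk (VaR) is a loss level that is exceeded with a prescribed small probability. The expected shortfall (ES) is the mean loss when that level is exceeded. Let $\{Y_t\}$ be a stationary sequence of losses with marginal distribution function $F$, observed for $t=1,\dots,n$. For a fixed $p\in(0,1)$ the two measures are

$$\nu_p=\inf\{u:F(u)\ge 1-p\},\qquad \mu_p=E(Y_t\mid Y_t>\nu_p).$$

Kernel smoothing improves the sample VaR at second order (Falk, 1984; Chen and Tang, 2005). The picture for the ES has been less clear. Scaillet (2004) introduced a kernel ES estimator. Chen (2004) showed that with bandwidth $h$ it changes the variance only by $o(h/n)$. His Theorem 2 expands the bias and variance of a two-bandwidth estimator, from which he inferred a gain of order $n^{-4/3}$. As we show in Section 2, the second-order variance term in that theorem is in fact an increase. The published version (Chen, 2008) concludes that smoothing does not make ES estimation more accurate, and the simulations of Zwingmann and Holzmann (2016) point the same way.

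Yu, Ally, Yang and Hand (2010) and Dentcheva and Lin (2021) study bias reduction with kernel estimators, and the latter also observe smaller variances numerically. The closest positive result is that of Kozek and Jersky (2013). They show that smoothing may lower the asymptotic variance of a statistical functional when its influence function, or the derivative of that function, has a jump. We exploit the same mechanism. Second-order bounds valid for all estimators were obtained by Golubev and Levit (1996) for distribution functions and by Dalalyan, Golubev and Tsybakov (2006) for a shift parameter. We know of no such bound for the ES.

In this paper we expand the bias and variance of a kernel-corrected ES estimator for geometrically mixing losses, with variance remainder $o(h^3/n)$. For twice continuously differentiable densities, and under one smoothness condition on the dependence, the expansion gives a gain of order $n^{-8/5}$. For independent losses we prove that no estimator achieves a larger order at all such densities, so $n^{-4/3}$ is unattainable under the assumptions of Chen (2004). Again for independent losses, we determine the order of the best local uniform gain at every Hölder smoothness. Its exponent jumps at smoothness two, and we locate the transition exactly.

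Section 2 defines the estimators and Section 3 states the results. Section 4 discusses the kernel and the bandwidth. The proofs are in the appendix.

## 2. NONPARAMETRIC ESTIMATORS

Let $\hat\nu_p=Y_{([n(1-p)]+1)}$ be the sample VaR. It is the $N$-th largest observation, where $N=\lceil np\rceil$. The sample ES is

$$\hat\mu_p=\frac{\sum_{t=1}^n Y_tI(Y_t\ge\hat\nu_p)}{\sum_{t=1}^n I(Y_t\ge\hat\nu_p)}.$$

We first explain why two bandwidths do not help. Let $U$ and $V$ be independent variables whose density is a symmetric kernel with finite variance. Put $c(t)=E\{UI(V<tU)\}$ and $G_h(x)=P(hU>x)$, and let $f$ be the density of $F$. For bandwidths $b$ and $h$, the second-order variance term in Theorem 2 of Chen (2004) is

$$-\frac{2(\mu_p-\nu_p)^2f(\nu_p)}{np^2}\,\Lambda,\qquad \Lambda=b\{c(1)-c(b/h)\}+h\{c(1)-c(h/b)\}.$$

Now $bc(b/h)+hc(h/b)=E\max(bU,hV)=\frac12E|bU-hV|$, and $E|bU-hV|=\int(G_b+G_h-2G_bG_h)$. Hence

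$$\Lambda=\tfrac14\{E|bU-bV|+E|hU-hV|-2E|bU-hV|\}=-\tfrac12\int(G_b-G_h)^2 .$$

The variance term is therefore positive whenever $b\ne h$.

We instead correct $\hat\mu_p$ additively. Let $K$ be a smooth function with compact support, not required to be a probability density, and define

$$\hat\mu_{p,h}=\hat\mu_p-\frac{h}{np}\sum_{t=1}^nK''\Big(\frac{Y_t-\hat\nu_p}{h}\Big).\tag{1}$$

The correction acts as a control variate. Evaluated at $\nu_p$, it has mean $O(h^4)$. Its covariance with $\hat\mu_p$ is of order $h^3/n$, because the excess $(y-\nu_p)_+=\max(y-\nu_p,0)$ has a kink at $\nu_p$. The net effect is measured by

$$\kappa(K)=2K(0)-\int K''(u)^2du .$$

## 3. MAIN RESULTS

Put $\xi_t=(Y_t-\nu_p)_+-p(\mu_p-\nu_p)$ and $Z_t=I(Y_t>\nu_p)-p$, with sample means $\bar\xi$ and $\bar Z$. Define

$$\sigma^2=\sum_{j\in\mathbb Z}Cov(\xi_0,\xi_j),\qquad \gamma=\sum_{j\in\mathbb Z}Cov(\xi_0,Z_j),\qquad M(y)=\sum_{j\ne0}Cov\{I(Y_0\le y),\xi_j\}.$$

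We use the following conditions.

(i) $\{Y_t\}_{t\in\mathbb Z}$ is strictly stationary, and its strong mixing coefficients satisfy $\alpha(j)\le C\rho^j$ for some $\rho\in(0,1)$.

(ii) $E|Y_t|^{2+\delta}<\infty$ for some $\delta>0$. On a compact interval $\mathcal B$ centered at $\nu_p$, $F$ has a positive density $f$ with a Lipschitz derivative. The pairs $(Y_0,Y_j)$, $j\ge1$, have densities on $\mathcal B^2$ that are bounded uniformly in $j$.

(iii) $K\in C_c^\infty(\mathbb R)$, $h\to0$ and $nh^4/\log^4n\to\infty$.

(iv) As $y\to\nu_p$, $M(y)$ equals a polynomial of degree at most two plus $o\{(y-\nu_p)^2\}$.

Conditions (i) and (ii) are essentially those of Chen (2004), except that $f''$ need not be continuous. Condition (iv) is additional. It is trivial under independence, where $M=0$. It also holds if the summands of $M$ have uniformly bounded third derivatives on $\mathcal B$: the summands decay geometrically, and by interpolation so do their first two derivatives. This covers nondegenerate Gaussian ARMA processes. The remark after Corollary 1 shows that (iv) cannot simply be dropped.

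We begin with the benchmark. The quadratic term below is of the kind familiar from Vervaat (1972). What we need is the mean square bound on the remainder.

**Theorem 1.** Let $p_n=N/n$. Under conditions (i) and (ii),

$$\hat\mu_p=\mu_p+\frac1p\Big\{\bar\xi-\frac{\bar Z^2}{2f(\nu_p)}-(p_n-p)(\mu_p-\nu_p)\Big\}+R_n,\qquad (ER_n^2)^{1/2}=O(n^{-5/4}\log^3n).$$

The bias of $\hat\mu_p$ is $O(n^{-1})$. Its variance and its mean square error (MSE) both equal $\sigma^2/(np^2)+O(n^{-7/4}\log^3n)$.

**Theorem 2.** Let $B_{jh}=\int K^{(j)}(u)f''(\nu_p+hu)\,du$ for $j=0,1$. Under conditions (i)–(iv),

$$Bias(\hat\mu_{p,h})=-p^{-1}h^4B_{0h}+o\{(h^3/n)^{1/2}\},\tag{2}$$

$$Var(\hat\mu_{p,h})=\frac{\sigma^2}{np^2}-\frac{h^3}{np^2}\Big\{\kappa(K)f(\nu_p)-\frac{2\gamma B_{1h}}{f(\nu_p)}\Big\}+o(h^3/n).\tag{3}$$

For independent observations the remainders are uniform over any family of distributions for which $\delta$ and the length of $\mathcal B$ are fixed, and $E|Y_t|^{2+\delta}$ and the essential suprema of $f$, $1/f$, $|f'|$ and $|f''|$ on $\mathcal B$ are bounded.

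The term $B_{1h}$ comes from estimating the VaR. If $f''$ is continuous at $\nu_p$, then $B_{1h}\to0$ and $B_{0h}\to f''(\nu_p)\int K$. The two theorems then give the following.

**Corollary 1.** Assume (i), (ii) and (iv), and let $f''$ be continuous at $\nu_p$. Take $K\in C_c^\infty(\mathbb R)$ with $\int K=0$ and $\kappa(K)>0$, and $h=h_0n^{-1/5}$ for any fixed $h_0>0$. Then

$$MSE(\hat\mu_p)-MSE(\hat\mu_{p,h})=p^{-2}\kappa(K)f(\nu_p)h_0^3\,n^{-8/5}\{1+o(1)\}.$$

The difference of the variances has the same expansion.

**Remark.** Without (iv) there may be nothing of this order to gain. Form a stationary process from independent blocks whose lengths $l\ge3$ have a finitely supported aperiodic law with mean $3/p$. In a block of length $l$, let the first three entries be uniform on the simplex $\{y_i>0,\ y_1+y_2+y_3=l\}$. Let the other entries be independent, negative and bounded, with a common bounded density.

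The marginal density is linear just to the right of $0$, and we choose the negative entries so that it stays linear across $0$. Then $\nu_p=0$ and (ii) holds. Condition (i) holds because block length and position form a finite irreducible aperiodic Markov chain. The $\xi_t$ sum to zero over each block, so $\sigma^2=0$. Theorem 1 then gives $MSE(\hat\mu_p)=o(n^{-8/5})$.

We next ask what an arbitrary estimator can achieve. For the rest of this section the observations are independent with density $f$. The gain of an estimator $T$ is

$$\Delta_n(T,f)=MSE_f(\hat\mu_p)-MSE_f(T).$$

For $s>0$ let $m=\lceil s\rceil-1$. For an interval $J$ put

$$[g]_{s,J}=\sup_{x\ne y\in J}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^{s-m}},\qquad [g]_s=[g]_{s,\mathbb R}.$$

Fix a bounded density $f_0$ with a finite moment of order $2+\delta$, and denote its VaR and ES by $\nu_0$ and $\mu_0$. Let $J$ be a compact interval with $\nu_0$ in its interior. Assume that $f_0$ is positive and infinitely differentiable on a neighborhood of $J$. For $L>0$, let $\mathcal F_\epsilon$ be the set of densities $f=f_0e^g$ such that

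$$-\epsilon(1+|y|)\le g(y)\le\epsilon\quad\text{for all }y,\qquad [g]_{s,J}\le L.\tag{4}$$

The best uniform gain is

$$\mathcal G_n(\epsilon)=\sup_T\inf_{f\in\mathcal F_\epsilon}\Delta_n(T,f),$$

where $T$ ranges over all estimators and may depend on the class. Finally, define

$$L^\star(f)=\frac{f(\nu_p)}{2p(1-p)(\mu_p-\nu_p)},\qquad V_s=\inf_r\Big\{\int\{u_+-r(u)\}^2du+[r]_s^2\Big\}.$$

Lemma 5 shows that $0<V_s<\infty$ for $s\ge2$.

**Theorem 3.** Let the observations be independent and let $f_0$ be as above.

(a) If $s>2$, put $\beta=(2s+4)/(2s+1)$ and $\Gamma=p^{-2}V_s\,f_0(\nu_0)^{(2s-2)/(2s+1)}L^{-6/(2s+1)}$. Then

$$\Gamma\le\lim_{\epsilon\to0}\liminf_{n\to\infty}n^\beta\mathcal G_n(\epsilon)\le\lim_{\epsilon\to0}\limsup_{n\to\infty}n^\beta\mathcal G_n(\epsilon)\le\pi^{6/(2s+1)}\,\Gamma .$$

(b) If $s=2$ and $L<L^\star(f_0)$, then $\mathcal G_n(\epsilon)\asymp n^{-8/5}$ for every sufficiently small $\epsilon>0$.

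(c) If $s=2$ and $L\ge L^\star(f_0)$, or if $0<s<2$, then $\mathcal G_n(\epsilon)\asymp n^{-2}$ for every sufficiently small $\epsilon>0$.

The lower bounds in (a) and (b) are attained by the estimator (1), shifted in (a) by a deterministic constant.

In particular, a uniform gain of order $n^{-4/3}$ is available exactly when $s\ge4$. Part (a) determines the constant only within the factor $\pi^{6/(2s+1)}$, which is less than $4$ and tends to $1$ as $s\to\infty$.

The transition at $s=2$ arises as follows. The hardest perturbation of $\log f$ is in the direction $(y-\nu_p)_+$, which has a kink and appears to be excluded by smoothness. But the perturbation also moves $\nu_p$. Following it continuously spreads the kink over an interval and adds only about $2L^\star$ to the second derivative of $\log f$. The constraint $|g''|\le L$ leaves room for this once $L$ reaches $L^\star$.

The last result shows that the order in Corollary 1 is optimal even when no uniformity is required.

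**Theorem 4.** Let the observations be independent, and let $\mathcal P$ be the set of densities on $[0,1]$ that are positive and twice continuously differentiable there. Let $a_n>0$. Estimators $T_n$ with

$$\liminf_{n\to\infty}\Delta_n(T_n,f)/a_n>0\quad\text{for every }f\in\mathcal P$$

exist if and only if $a_n=O(n^{-8/5})$.

## 4. KERNEL AND BANDWIDTH SELECTION

Take any $K_0\in C_c^\infty(\mathbb R)$ with $\int K_0=0$ and $K_0(0)\ne0$. Among its multiples, $\kappa$ is maximized by

$$K=\frac{K_0(0)}{\int (K_0'')^2}\,K_0,\qquad\text{for which}\quad \kappa(K)=\frac{K_0(0)^2}{\int (K_0'')^2}>0 .$$

Under the conditions of Corollary 1, every bandwidth $h_0n^{-1/5}$ then gives an asymptotic improvement, so no pilot estimate of $f$ is needed. How large $n$ must be depends on $h_0$ and on the process, and we make no finite-sample claim.

For the classes of Theorem 3(a), the proof uses $h=\{nf_0(\nu_0)L^2\}^{-1/(2s+1)}$. In case (b) it uses a small multiple of a unimodal kernel and a small multiple of $n^{-1/5}$.

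## APPENDIX: Technical Details

We write $\nu=\nu_p$, $\mu=\mu_p$, $\hat\nu=\hat\nu_p$ and $\ell=\log n$, and take $n$ large. The letters $C$ and $c$ denote positive constants that may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm. For a function $\phi$ let $\bar\phi=n^{-1}\sum_t\{\phi(Y_t)-E\phi(Y_t)\}$.

We use two published inequalities. The first is Davydov's (1968): if $X$ and $X'$ are measurable with respect to a past and a future separated by $j$ steps, then

$$|Cov(X,X')|\le C\alpha(j)^{1-1/q-1/q'}\|X\|_q\|X'\|_{q'}\qquad(1/q+1/q'<1).$$

Under (i) and (ii), it implies that the series defining $\sigma^2$, $\gamma$ and $M$ converge geometrically, the last uniformly in $y$. It also gives

$$E\bar\xi^2=\sigma^2/n+O(n^{-2}),\qquad E\bar\xi\bar Z=\gamma/n+O(n^{-2}),\qquad E\bar Z^2=O(n^{-1}).\tag{A.1}$$

The second is Theorem 2 of Merlevède, Peligrad and Rio (2009): under (i), if $|\phi|\le1$, then

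$$P(n|\bar\phi|\ge x)\le2\exp\Big(-\frac{cx^2}{nv^2+1+x\ell^2}\Big),\tag{A.2}$$

where $v^2=Var\,\phi(Y_0)+2\sum_{j\ge1}|Cov\{\phi(Y_0),\phi(Y_j)\}|$ and $c$ depends only on the mixing rate.

Define $S_n(y)=n^{-1}\sum_tI(Y_t>y)$ and

$$D(y)=\frac hn\sum_{t=1}^nK''\Big(\frac{Y_t-y}h\Big),\qquad d(y)=ED(y).$$

Thus $\hat\mu_{p,h}=\hat\mu_p-D(\hat\nu)/p$. For $y$ near $\nu$ we have $d(y)=h^2\int K''(u)f(y+hu)\,du$. Differentiation and integration by parts give

$$d(\nu)=h^4B_{0h},\qquad d'(\nu)=-h^3B_{1h},\qquad d''(y)=O(h^2).\tag{A.3}$$

**Lemma 1.** Assume (i) and (ii).

(a) Let $|\phi|\le1$. Suppose that either $\lambda=1$, or $\lambda\in[n^{-1/2},1)$ and $\phi$ vanishes outside a subinterval of $\mathcal B$ of length at most $\lambda$. Then

$$\sum_{j\ge1}|Cov\{\phi(Y_0),\phi(Y_j)\}|\le C\lambda^{3/2},\qquad P\{|\bar\phi|>\ell(\lambda/n)^{1/2}\}\le2e^{-c\ell^2}.$$

(b) If $\|\phi_1(Y_0)\|_2$, $\sup|\phi_2|$ and $\sup|\phi_3|$ are at most $C$, then $E(\bar\phi_1\bar\phi_2\bar\phi_3)=O(n^{-2})$.

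**Proof.** (a) By the density bounds and Davydov's inequality, the $j$-th covariance is at most $C\min(\lambda^2,\rho^j)\le C\lambda^{3/2}\rho^{j/4}$ in absolute value. This gives the first bound, and also $v^2\le C\lambda$. Now apply (A.2) with $x=\ell(n\lambda)^{1/2}$.

(b) Expand the product as $n^{-3}$ times a sum over triples of time indices. Let $j$ be the larger gap between consecutive ordered indices of a triple. That gap separates one centered factor from the other two, so the term has expectation $O(\rho^{j/2})$. There are $O\{n(j+1)\}$ triples for each $j$. □

**Lemma 2.** Let $w_n=2\ell n^{-1/2}/f(\nu)$. Under (i) and (ii) there are events $\Omega_n$, with $P(\Omega_n^c)=O(n^{-A})$ for every $A$, on which no two observations in $\mathcal B$ coincide and, for all $|y-\nu|\le w_n$,

$$|\bar Z|\le\ell n^{-1/2},\qquad |S_n(y)-p-\bar Z+f(\nu)(y-\nu)|\le C\ell^2n^{-3/4},\tag{A.4}$$

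$$|\hat\nu-\nu|\le w_n,\qquad|\hat\nu-\nu-\bar Z/f(\nu)|\le C\ell^2n^{-3/4}.\tag{A.5}$$

If (iii) holds, we may also require

$$|D'(\nu)-d'(\nu)|\le C\ell(h/n)^{1/2},\qquad|D''(y)-d''(y)|\le C\ell(nh)^{-1/2}.\tag{A.6}$$

**Proof.** Ties in $\mathcal B$ have probability zero by (ii). Take a grid of $O(n)$ points with mesh at most $1/n$ in $[\nu-w_n,\nu+w_n]$, including the endpoints. Apply Lemma 1(a) to $I(\cdot>\nu)$ with $\lambda=1$, and to the indicators of the intervals between $\nu$ and the grid points with $\lambda=w_n$. Since $F(y)-F(\nu)=f(\nu)(y-\nu)+O(w_n^2)$, a union bound gives (A.4) on the grid. Monotonicity of $S_n$ extends it to all $y$ in the interval.

By (A.4), $S_n(\nu+w_n)<p_n<S_n(\nu-w_n)$, so $|\hat\nu-\nu|\le w_n$. Then $S_n(\hat\nu)=p_n-1/n$, and (A.4) at $y=\hat\nu$ gives the rest of (A.5).

For (A.6), apply Lemma 1(a) with $\lambda=Ch$ to fixed multiples of $K'''\{(\cdot-\nu)/h\}$ and of $K^{(4)}\{(\cdot-y)/h\}$, with $y$ on the grid. The function $D''-d''$ has Lipschitz constant $O(h^{-2})$, so the error between grid points is $O(h^{-2}/n)=o\{(nh)^{-1/2}\}$. □

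**Lemma 3.** Consider independent observations from a family of densities with bounded second moments. Suppose the densities are uniformly bounded away from zero on intervals of a fixed length centered at their VaRs. Then, uniformly over the family,

$$Bias(\hat\mu_p)=O(n^{-1}),\qquad MSE(\hat\mu_p)\ge c/n.$$

If the densities are also uniformly Lipschitz on those intervals, then $MSE(\hat\mu_p)=\sigma^2/(np^2)+O(n^{-2})$ uniformly.

**Proof.** Write $Y_t=\nu_{U_t}$ with independent uniform variables $U_t$, and let $U$ be the $(N+1)$-th smallest of them. Given $U=u$, the $N$ smallest are distributed as the order statistics of a uniform sample on $(0,u)$. With $\mu_u=u^{-1}\int_0^u\nu_x\,dx$ and $\tau_u=u^{-1}\int_0^u\nu_x^2\,dx-\mu_u^2$, this gives

$$E\hat\mu_p=E\mu_U,\qquad MSE(\hat\mu_p)=N^{-1}E\tau_U+E(\mu_U-\mu_p)^2.$$

The variable $U$ has the $\mathrm{Beta}(N+1,n-N)$ law. Hence $E(U-p)=O(n^{-1})$, $E(U-p)^2=p(1-p)/n+O(n^{-2})$, and $E(U-p)^j=O(n^{-2})$ for $j=3,4$. Since $\tau_u+\mu_u^2\le EY_t^2/u$, values of $U$ outside a fixed neighborhood of $p$ contribute an exponentially small amount.

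Near $p$ the function $u\mapsto\nu_u$ is Lipschitz, so $\mu_u$ and $\tau_u$ have Lipschitz derivatives. Also $\tau_u\ge c$ there, because the tail law has a density bounded below on an interval of fixed length. The first two claims follow.

If $f$ is Lipschitz, so is $d\nu_u/du=-1/f(\nu_u)$, and $\mu_u$ has a Lipschitz second derivative. Its first derivative at $p$ is $(\nu-\mu)/p$. Taylor expansion therefore gives

$$MSE(\hat\mu_p)=\frac{\tau_p+(1-p)(\mu-\nu)^2}{np}+O(n^{-2}).$$

Finally, $\sigma^2=p\tau_p+p(1-p)(\mu-\nu)^2$ under independence. □

The next lemma is a form of the van Trees inequality (Gill and Levit, 1995). The constant $\pi^2$ is the one in Levit (1980).

Let $f_1$ be a density that is positive and Lipschitz on $J$, has its VaR in the interior of $J$, and satisfies $\int e^{\eta|y|}f_1(y)\,dy<\infty$ for some $\eta>0$. Let $\phi_t(y)$ be jointly continuous with $|\phi_t(y)|\le C_1(1+|y|)$. Define the path

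$$f_{(\theta)}=\frac{f_1e^{A_\theta}}{\int f_1e^{A_\theta}},\qquad A_\theta(y)=\int_0^\theta\phi_t(y)\,dt,\qquad\theta\in\Theta.\tag{A.7}$$

Here $\Theta\ni0$ is a compact interval of length $|\Theta|$. It is taken so short that $C_1|\Theta|\le\eta/2$ and the VaR $\nu(\theta)$ of $f_{(\theta)}$ stays in a fixed compact subset of the interior of $J$. A subscript $\theta$ on a moment refers to $f_{(\theta)}$.

**Lemma 4.** Along the path (A.7),

$$\nu'(\theta)=\frac{Cov_\theta\{I(Y>\nu(\theta)),\phi_\theta(Y)\}}{f_{(\theta)}(\nu(\theta))}.\tag{A.8}$$

If the $A_\theta$ are uniformly Lipschitz on $J$, then every estimator $T$ based on $n$ independent observations satisfies

$$p^2\inf_{\theta\in\Theta}\Delta_n(T,f_{(\theta)})\le\frac1n\sup_{\theta\in\Theta}E_\theta\{\phi_\theta(Y)-(Y-\nu(\theta))_+\}^2+\frac{4\pi^2}{n^2|\Theta|^2}+\frac C{n^2}.$$

The constant $C$ is the one supplied by Lemma 3.

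**Proof.** The exponential moment justifies differentiation under the integral sign. The implicit function theorem applied to $\int_{\nu(\theta)}^\infty f_{(\theta)}=p$ gives (A.8). Let

$$\psi(\theta)=p\nu(\theta)+E_\theta(Y-\nu(\theta))_+,$$

which is $p$ times the ES. In its derivative the terms containing $\nu'(\theta)$ cancel, leaving $\psi'(\theta)=Cov_\theta\{(Y-\nu(\theta))_+,\phi_\theta(Y)\}$.

Give $\theta$ the prior density $q(\theta)=2|\Theta|^{-1}\sin^2\{\pi(\theta-\min\Theta)/|\Theta|\}$. It vanishes at the endpoints and has Fisher information $4\pi^2/|\Theta|^2$. Let $S=\partial_\theta\log\{q(\theta)\prod_tf_{(\theta)}(Y_t)\}$.

We may assume that $pT$ lies in the range of $\psi$, since projecting onto that range does not increase the risk. Under the joint law of $\theta$ and the data, integration by parts gives $E\{(pT-\psi)S\}=E\psi'$. Also $ES^2=nE\,Var_\theta\phi_\theta(Y)+4\pi^2/|\Theta|^2$. Expanding $E(pT-\psi-S/n)^2\ge0$ yields

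$$E(pT-\psi)^2\ge\frac1nE\Big[\sigma_\theta^2-Var_\theta\{\phi_\theta(Y)-(Y-\nu(\theta))_+\}\Big]-\frac{4\pi^2}{n^2|\Theta|^2}.$$

By Lemma 3, $p^2MSE_\theta(\hat\mu_p)\le\sigma_\theta^2/n+Cn^{-2}$. The claim follows because an infimum is at most an average. □

The last lemma is a duality of the type used in optimal recovery (Donoho, 1994). Let $\mathcal K$ be the space of $k\in C_c^\infty(\mathbb R)$ orthogonal to all polynomials of degree at most $m$. Put $\langle k,r\rangle=\int kr$ and $|k|_*=\sup\{\langle k,r\rangle:[r]_s\le1\}$, which is finite by Taylor's theorem.

**Lemma 5.** For $s\ge2$ we have $0<V_s<\infty$ and

$$V_s=\sup_{k\in\mathcal K}\{2\langle k,u_+\rangle-\|k\|_2^2-|k|_*^2\}.$$

**Proof.** Call the supremum $V'$. A smooth $r$ equal to $u_+$ outside $[-1,1]$ shows that $V_s<\infty$. For any $k$ and $r$,

$$2\langle k,u_+\rangle=2\langle k,u_+-r\rangle+2\langle k,r\rangle\le\|k\|_2^2+\|u_+-r\|_2^2+|k|_*^2+[r]_s^2,$$

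so $V'\le V_s$. Optimizing over multiples of $k$ gives

$$\langle k,u_+\rangle\le\{V'(\|k\|_2^2+|k|_*^2)\}^{1/2}.\tag{A.9}$$

The space $\mathcal K$ consists of the $(m+1)$-th derivatives of test functions. So the only locally integrable functions orthogonal to it are polynomials of degree at most $m$. As $u_+$ is not one of these, $V'>0$.

Consider the functionals $k\mapsto\langle k,e+r\rangle$ with $\|e\|_2^2+[r]_s^2\le V'$ and $r^{(j)}(0)=0$ for $j\le m$. They form a convex set. It is compact for pointwise convergence on $\mathcal K$, by weak compactness in $L^2$ and the Arzelà–Ascoli theorem. Its support function is the right side of (A.9). By the separation theorem it contains $k\mapsto\langle k,u_+\rangle$.

Hence $u_+-e-r$ is a polynomial of degree at most $m$ for one such pair $(e,r)$. Adding this polynomial to $r$ shows that $V_s\le V'$. □

### Proof of Theorem 1

On $\Omega_n$ exactly $N$ observations are at least $\hat\nu$, so $p_n(\hat\mu_p-\hat\nu)=\int_{\hat\nu}^\infty S_n$. Since $\int_\nu^\infty S_n=\bar\xi+p(\mu-\nu)$, it follows that

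$$p_n(\hat\mu_p-\mu)=\bar\xi-(p_n-p)(\mu-\nu)-\int_\nu^{\hat\nu}\{S_n(y)-p_n\}\,dy.$$

By (A.4) and (A.5), the integral equals

$$\bar Z(\hat\nu-\nu)-\tfrac12f(\nu)(\hat\nu-\nu)^2+O(\ell^3n^{-5/4})=\frac{\bar Z^2}{2f(\nu)}+O(\ell^3n^{-5/4}).$$

Replacing the divisor $p_n$ by $p$ causes an error of $L^2$ norm $O(n^{-3/2})$. Since $|\hat\mu_p|\le\sum_t|Y_t|$, we have $\|R_n\|_{2+\delta}=O(n)$, and by Hölder's inequality the contribution of $\Omega_n^c$ is negligible. This proves the expansion.

The moment statements follow from (A.1), the bound $E\bar Z^4=O(\ell^4n^{-2})$ from Lemma 2, the bound $E\bar\xi\bar Z^2=O(n^{-2})$ from Lemma 1(b), and $|E\bar\xi R_n|\le\|\bar\xi\|_2\|R_n\|_2$. □

### Proof of Theorem 2

*Step 1: expansion of the correction.* Let $W=D'(\nu)-d'(\nu)$, which is a centered sample mean of a bounded function. Define $Q$ by

$$D(\hat\nu)=D(\nu)+\{d'(\nu)+W\}\bar Z/f(\nu)+Q.\tag{A.10}$$

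On $\Omega_n$, Taylor's theorem with (A.3), (A.5) and (A.6) gives

$$|Q|\le C\{h^3+\ell(h/n)^{1/2}\}\ell^2n^{-3/4}+C\{h^2+\ell(nh)^{-1/2}\}\ell^2n^{-1}.$$

Since $h\ge n^{-1/4}$, this is at most $C\ell^3n^{-1/8}\cdot h^3n^{-1/2}$. Off $\Omega_n$ the variable $Q$ is bounded. Hence

$$\|Q\|_2=o(h^3n^{-1/2}).\tag{A.11}$$

In the same way $\|W\bar Z\|_2=O(\ell^2h^{1/2}/n)$, while $\|d'(\nu)\bar Z\|_2=O(h^3n^{-1/2})$. Therefore

$$\|D(\hat\nu)-D(\nu)\|_2=o\{(h^3/n)^{1/2}\}.\tag{A.12}$$

Together with (A.3) and Theorem 1, this proves (2).

*Step 2: variance of the correction.* The variable $K''\{(Y_0-\nu)/h\}$ has variance $hf(\nu)\|K''\|_2^2+O(h^2)$. By Lemma 1(a), its absolute autocovariances sum to $O(h^{3/2})$. With (A.12) we obtain

$$Var\,D(\hat\nu)=n^{-1}h^3f(\nu)\|K''\|_2^2+o(h^3/n).\tag{A.13}$$

*Step 3: covariance with $\bar\xi$.* Let $c_j=Cov[\xi_j,\,hK''\{(Y_0-\nu)/h\}]$. Since $|c_j|\le Ch\rho^{|j|/2}$,

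$$Cov\{\bar\xi,D(\nu)\}=n^{-1}\sum_{j\in\mathbb Z}c_j+O(h/n^2).$$

At lag zero,

$$c_0=h^3\int_0^\infty uK''(u)f(\nu+hu)\,du-p(\mu-\nu)d(\nu)=h^3f(\nu)K(0)+O(h^4).$$

For the other lags, write $K''\{(Y_0-\nu)/h\}=-\int K'''(u)I(Y_0\le\nu+hu)\,du$. The function $K'''$ is orthogonal to polynomials of degree at most two, so (iv) gives

$$\sum_{j\ne0}c_j=-h\int K'''(u)M(\nu+hu)\,du=o(h^3).\tag{A.14}$$

For the remaining terms of (A.10), Lemma 1(b) gives $E(\bar\xi W\bar Z)=O(n^{-2})$, and (A.11) gives $E\bar\xi Q=o(h^3/n)$. Using (A.1) and (A.3), we conclude that

$$Cov\{\bar\xi,D(\hat\nu)\}=\frac{h^3}n\Big\{f(\nu)K(0)-\frac{\gamma B_{1h}}{f(\nu)}\Big\}+o(h^3/n).\tag{A.15}$$

*Step 4: conclusion.* By Theorem 1, $p(\hat\mu_p-\mu)-\bar\xi$ has $L^2$ norm $O(\ell^2/n)$. By (A.13), its covariance with $D(\hat\nu)$ is $O(\ell^2h^{3/2}n^{-3/2})=o(h^3/n)$. Thus

$$p^2Var(\hat\mu_{p,h})=p^2Var(\hat\mu_p)-2Cov\{\bar\xi,D(\hat\nu)\}+Var\,D(\hat\nu)+o(h^3/n).$$

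Condition (iii) gives $\ell^3n^{-7/4}=o(h^3/n)$. Theorem 1, (A.13) and (A.15) now yield (3).

Under independence the sum in (A.14) is zero. Every other bound depends on the distribution only through the quantities listed in the theorem, which proves the uniformity. □

### Proof of Theorem 3

Let $\omega$ denote any quantity that tends to zero with $\epsilon$, uniformly over $\mathcal F_\epsilon$ and $n$. By (4), $f\le e^\epsilon f_0$ and $|f-f_0|\le C\epsilon(1+|y|)f_0$. Hence the VaR and ES of $f$ are within $\omega$ of $\nu_0$ and $\mu_0$. Interpolation between $\sup_J|g|\le C\epsilon$ and $[g]_{s,J}\le L$ gives

$$\max_{j\le m}\sup_J|g^{(j)}|\le\omega.$$

So for small $\epsilon$ the first part of Lemma 3 applies uniformly on $\mathcal F_\epsilon$. When $s\ge2$, its second part and Theorem 2 apply as well.

*Step 1: attaining the gain in (a).* Take $k\in\mathcal K$ and write $k=K''$ with $K\in C_c^\infty$. Then $K(0)=\langle k,u_+\rangle$. Put

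$$h=\{nf_0(\nu_0)L^2\}^{-1/(2s+1)},\qquad d_0=h^2\int k(u)f_0(\nu_0+hu)\,du,\qquad T=\hat\mu_{p,h}+d_0/p.$$

The functions $f''$ are equicontinuous on $J$, so $B_{1h}\to0$ uniformly.

On $J$ we have $(f-f_0)^{(m)}=fg^{(m)}+H$. Here $H$ is a smooth function of $(y,g,\dots,g^{(m-1)})$ that vanishes when $g,\dots,g^{(m-1)}$ all do, so its total derivative in $y$ is bounded by $\omega$. On an interval $I$ of length $O(h)$ around $\nu$ it follows that

$$[f-f_0]_{s,I}\le Lf_0(\nu_0)+\omega+o(1).$$

A function on $I$ extends to $\mathbb R$ with the same seminorm, by keeping its $m$-th derivative constant on each side of $I$. Moreover, since $f_0$ is smooth and $k\in\mathcal K$,

$$\Big|\int k(u)\{f_0(\nu+hu)-f_0(\nu_0+hu)\}\,du\Big|\le Ch^{m+1}|\nu-\nu_0|\le\omega h^s.$$

Consequently $|d(\nu)-d_0|\le h^{s+2}\{Lf_0(\nu_0)|k|_*+\omega+o(1)\}$.

By the choice of $h$, $h^{2s+4}L^2f_0(\nu_0)^2=f_0(\nu_0)h^3/n$. Theorem 2 and Lemma 3 therefore give, uniformly on $\mathcal F_\epsilon$,

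$$p^2\Delta_n(T,f)\ge\frac{f_0(\nu_0)h^3}n\{2\langle k,u_+\rangle-\|k\|_2^2-|k|_*^2-\omega-o(1)\}.$$

Let $n\to\infty$, then $\epsilon\to0$, and then take the supremum over $k$. Lemma 5 gives the lower bound in (a). The limits in $\epsilon$ exist by monotonicity.

*Step 2: attaining the gain in (b).* Let $K\ge0$ be nonzero, even and nonincreasing on $[0,\infty)$, so that $\int|K'|=2K(0)$. On $J$, $f''$ equals $fg''$ plus a uniformly Lipschitz function, and $|g''|\le L$ almost everywhere. Since $\int K'=0$,

$$|B_{1h}|\le2K(0)Lf(\nu)+O(h).$$

Under independence $\gamma=p(1-p)(\mu-\nu)=f(\nu)/\{2L^\star(f)\}$. The expression in braces in (3) is therefore at least

$$f(\nu)\big[2K(0)\{1-L/L^\star(f)\}-\|K''\|_2^2\big]-O(h).$$

For small $\epsilon$ we have $1-L/L^\star(f)\ge c$ on $\mathcal F_\epsilon$. After $K$ is replaced by a small multiple of itself, the last display is bounded below by a positive constant. Hence $\Delta_n(\hat\mu_{p,h},f)\ge ch^3/n-Ch^8$ uniformly. Taking $h=h_0n^{-1/5}$ with $h_0$ small gives $\mathcal G_n(\epsilon)\ge cn^{-8/5}$.

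*Step 3: attaining the gain in (c).* For $T=\hat\mu_p-(\hat\mu_p-\mu_0)/n$,

$$\Delta_n(T,f)=\Big(\frac2n-\frac1{n^2}\Big)MSE(\hat\mu_p)+\frac2n\Big(1-\frac1n\Big)(\mu-\mu_0)Bias(\hat\mu_p)-\frac{(\mu-\mu_0)^2}{n^2}.$$

By Lemma 3 this is at least $(c-\omega)n^{-2}$.

*Step 4: paths inside the class.* For the upper bounds we use (A.7) with

$$f_1(y)\propto f_0(y)\exp\{b(y)-\eta\,\mathrm{dist}(y,J)\},\tag{A.16}$$

where $b$ is bounded on $\mathbb R$ and Lipschitz on $J$. Let $\nu_1$ be the VaR of $f_1$.

First take $\sup|b|$ and $\eta$ small in terms of $\epsilon$. Then take $\Theta$ short in terms of $\eta$ and $C_1$. Since $|A_\theta(y)|\le C|\theta|\{1+\mathrm{dist}(y,J)\}$, the function $\log(f_{(\theta)}/f_0)$ satisfies the pointwise bounds in (4). On $J$ it differs from $b+A_\theta$ by a constant. The path therefore lies in $\mathcal F_\epsilon$ as soon as $[b+A_\theta]_{s,J}\le L$.

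*Step 5: the upper bounds in (a) and (b).* Let $s\ge2$ and $b=0$. Take $r$ with $[r]_s<\infty$ and $e=u_+-r\in L^2$. Then $[r]_s>0$, since $r$ cannot be a polynomial.

The function $e$ is bounded. Indeed, on each unit interval inside $[0,\infty)$ or $(-\infty,0]$ it is within $[r]_s$ of a polynomial of degree at most $m$. For such polynomials the supremum norm and the $L^2$ norm are equivalent.

Set $a=1/\{2L^\star(f_1)\}$ and

$$h=\Big\{\frac{\pi^2}{nf_1(\nu_1)L^2}\Big\}^{1/(2s+1)},\qquad\theta_n=\frac{Lh^{s-1}}{[r]_s},\qquad\phi_t(y)=h\,r\Big(\frac{y-\nu_1-at}h\Big),$$

with $\Theta=[-\theta_n,\theta_n]$. Then $[A_\theta]_s\le\theta_nh^{1-s}[r]_s=L$. For large $n$ the path lies in $\mathcal F_\epsilon$, and by interpolation the $A_\theta$ are uniformly Lipschitz on $J$.

Since $s\ge2$, we have $\theta_n=O(h)$. By (A.8), $\nu'(\theta)$ is bounded, so $\nu(\theta)=\nu_1+O(h)$. Also $\sup_y|\phi_\theta(y)-(y-\nu_1)_+|=O(h)$ and $|f_{(\theta)}-f_1|\le Ch(1+|y|)e^{\eta|y|/2}f_1$. Substituting these bounds into (A.8) gives $\nu'(\theta)=a+O(h)$. Hence, uniformly on $\Theta$,

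$$\nu(\theta)=\nu_1+a\theta+O(h^2).$$

It follows that, uniformly in $y$ and $\theta$,

$$\phi_\theta(y)-(y-\nu(\theta))_+=-h\,e\{(y-\nu_1-a\theta)/h\}+O(h^2).$$

The densities $f_{(\theta)}$ are uniformly bounded. A change of variables and dominated convergence give

$$\sup_{\theta\in\Theta}E_\theta\{\phi_\theta(Y)-(Y-\nu(\theta))_+\}^2=h^3\{f_1(\nu_1)\|e\|_2^2+o(1)\}.$$

By the choice of $h$, $\pi^2/(n\theta_n)^2=f_1(\nu_1)h^3[r]_s^2/n$. Lemma 4 now yields

$$p^2\sup_T\inf_{\theta\in\Theta}\Delta_n(T,f_{(\theta)})\le\frac{f_1(\nu_1)h^3}n\{\|e\|_2^2+[r]_s^2+o(1)\}.\tag{A.17}$$

For $s=2$ the right side is $O(n^{-8/5})$, which completes (b). For $s>2$, multiply by $n^\beta$ and let $n\to\infty$. Then minimize over $r$ and let $\eta\to0$, so that $f_1(\nu_1)\to f_0(\nu_0)$. This completes (a).

*Step 6: an exactly least favorable path.* For $f_1$ as in (A.16), let $v$ solve

$$v'(\theta)=\frac{1-p}{f_1(v)}\int_v^\infty(y-v)e^{\theta(y-v)}f_1(y)\,dy,\qquad v(0)=\nu_1,\tag{A.18}$$

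on a short interval $\Theta=[0,\theta_0]$ that does not depend on $n$. The right side is continuous and positive near $(0,\nu_1)$, so Peano's theorem provides an increasing $C^1$ solution. Note that $v'(0)=1/\{2L^\star(f_1)\}$.

Take $\phi_t(y)=(y-v(t))_+$. For $y\ge v=v(\theta)$ we have $A_\theta(y)=A_\theta(v)+\theta(y-v)$. Therefore

$$\frac d{d\theta}\int\{I(y>v(\theta))-p\}e^{A_\theta(y)}f_1(y)\,dy=e^{A_\theta(v)}\Big\{-v'f_1(v)+(1-p)\int_v^\infty(y-v)e^{\theta(y-v)}f_1(y)\,dy\Big\},$$

which is zero by (A.18). The integral on the left vanishes at $\theta=0$, and hence on all of $\Theta$. Thus $\nu(\theta)=v(\theta)$, and the first term in the bound of Lemma 4 is zero.

Next, $A_\theta'(y)=\int_0^\theta I\{v(t)<y\}\,dt$ lies in $[0,\theta_0]$, so the $A_\theta$ are uniformly Lipschitz. Lemma 4 gives

$$\sup_T\inf_{\theta\in\Theta}\Delta_n(T,f_{(\theta)})=O(n^{-2}).$$

Finally, $A'_\theta$ is Lipschitz, with

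$$A_\theta''(v(t))=1/v'(t)\quad(0<t<\theta),\qquad A_\theta''=0\quad\text{outside }[\nu_1,v(\theta)].\tag{A.19}$$

*Step 7: the upper bound in (c).* It remains to place the path of Step 6 inside $\mathcal F_\epsilon$.

If $s<2$, take $b=0$. The bounds $|A_\theta'|\le\theta_0$ and $|A_\theta''|\le C$ give $[A_\theta]_{s,J}\le C\theta_0^{\min(1,\,2-s)}$. This is at most $L$ for small $\theta_0$.

Now let $s=2$ and $L\ge L^\star(f_0)$. We take $b=b_1+b_2$. The function $b_1$ is a small negative constant on $J$. On each of the two half-lines outside $J$ it is the positive constant for which $f_0e^{b_1}$ keeps mass $1-p$ to the left of $\nu_0$ and mass $p$ to the right. These constants exist and are small, because $f_0$ charges both half-lines. The change preserves the VaR, lowers the density there and raises the ES. Hence $L^\star(f_0e^{b_1})<L$.

Let $\chi(u)=1-u^2/2$ for $|u|\le1$, and $\chi(u)=(2-|u|)_+^2/2$ otherwise. For small $\zeta>0$ put

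$$b_2(y)=L\zeta^2\chi\{(y-\nu_0)/\zeta\},\qquad\eta=\zeta^3.$$

Then $b'$ is Lipschitz on $J$ with $|b''|\le L$, and $b''=-L$ on $(\nu_0-\zeta,\nu_0+\zeta)$. Moreover,

$$\int(1+|y|)\,|f_1-f_0e^{b_1}|\,dy=O(\zeta^3),\qquad\sup_J|f_1-f_0e^{b_1}|=O(\zeta^2).$$

So $\nu_1=\nu_0+O(\zeta^3)$, and we can fix $\zeta$ such that $|\nu_1-\nu_0|<\zeta/2$ and $L^\star(f_1)<L$.

Since $1/v'(0)=2L^\star(f_1)<2L$, we can then choose $\theta_0$ so small that $1/v'\le2L$ on $\Theta$ and $v(\theta_0)<\nu_0+\zeta$. By (A.19), $A_\theta''$ lies in $[0,2L]$ and is nonzero only where $b''=-L$. Thus $|b''+A_\theta''|\le L$ almost everywhere on $J$, and the path lies in $\mathcal F_\epsilon$. This completes (c). □

### Proof of Theorem 4

Sufficiency follows from Corollary 1.

For necessity, let $T_n$ have the stated property. For $g\in C^2[0,1]$ put $f^g=e^g/\int_0^1e^g$, and define

$$E_j=\{g\in C^2[0,1]:\ \Delta_n(T_n,f^g)\ge a_n/j\ \text{ for all }n\ge j\}.$$

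For fixed $n$, the MSE of $\hat\mu_p$ is continuous in $g$, and that of $T_n$ is lower semicontinuous by Fatou's lemma. So each $E_j$ is closed. By assumption these sets cover $C^2[0,1]$. By Baire's theorem some $E_j$ contains a ball, and we may take its center $g_0$ to be a polynomial.

Apply the construction of Step 5 above with $s=2$ and $f_1=f^{g_0}$, which has all exponential moments. Take $J\subset(0,1)$ around its VaR, a smooth $r$ equal to $u_+$ outside $[-1,1]$, and $L$ less than half the radius of the ball. On $[0,1]$ we have $|A_\theta|+|A_\theta'|=O(h)$ and $|A_\theta''|\le L$.

Hence for large $n$, $g_0+A_\theta\in E_j$ for every $\theta\in\Theta$. Inequality (A.17) then gives $a_n/j\le Cn^{-8/5}$ for all large $n$. □
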